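# Uncapped Polynomial Feedback: A Sharp Degree Barrier in Scalar Gaussian Control with Quartic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward Bellman-gradient refinement stores corrected actions in polynomial maps and restrains them with a cap, but its explicit second-order storage regime assumes the cap is inactive. We determine what polynomial storage can achieve without a cap, for a scalar controlled Gaussian random walk with quadratic effort and quadratic-plus-quartic state cost. At each of $T$ dates the policy may use any polynomial of degree at most $D$ in the current state. As $D\to\infty$, the least long-run expected excess cost per decision is $(\kappa+o(1))/\log_2\log D$, where $\kappa>0$ is the price of one deadbeat action. If $T/\log_2\log D$ tends to a noninteger $\tau$, the least total excess tends to $\kappa\lfloor\tau\rfloor$. The least degree meeting a fixed positive budget below $\kappa$ is therefore $\exp(2^{(1+o(1))T})$. Adding uniformly bounded, uniformly Lipschitz terms leaves a lower bound of the same order. With a cap around a baseline whose error never exceeds the cap radius, excess $O(D^{-2}\log D)$ per decision is attainable at every horizon.

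## 1 Introduction

A stored policy must act at every state, including states far from all construction nodes. Gaussian noise reaches those states, and later decisions can amplify an extrapolation error. Expected cost therefore depends on how the stored maps compose, as well as on how well each one fits.

Huh (2026) constructs feedback by a backward sweep of Bellman-gradient (BG) corrections. In the quartic thrust task, each date stores a polynomial, optionally adds a kernel term, and caps the displacement from a baseline actor. Under smoothness and storage-consistency assumptions, one sweep reduces a baseline error $\alpha$ to a value error $O(\alpha^4)$ at a fixed horizon. The hard cap can violate the smoothness assumptions, and the explicit sufficient regime, equation (C.11) of that paper, takes it to be inactive. The evident way to extend this theory is to remove the cap and raise the polynomial degree. We ask what that can achieve under the best possible choice of coefficients.

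We answer this for a scalar analogue of the thrust task. Let $\mathcal R_{T,D}$ be the least expected excess cost over $T$ decisions among memoryless, date-dependent polynomial policies of degree at most $D$, and put $L=\log_2\log D$. Our main result is that, for every $\varepsilon\in(0,1)$, all large $D$ and every $T$,

$$
(1-\varepsilon)\kappa\Big\lfloor\frac{(1-\varepsilon)T}{L}\Big\rfloor
\le \mathcal R_{T,D}\le
(1+\varepsilon)\kappa\Big\lfloor\frac{(1+\varepsilon)T}{L}\Big\rfloor+\varepsilon .
\tag{1.1}
$$

An asymptotically best polynomial controller imitates the optimum for about $L$ dates, then cancels the state at a price $\kappa$ and starts again. This holds for every positive quartic weight, although the optimal closed-loop maps are uniform contractions. With zero quartic weight, degree one is exact.

A heuristic explains the two logarithms. Suppose the later maps raise large states to the power $n$. A polynomial of degree $d$ that imitates a nonlinear Lipschitz map starts to grow rapidly at distance of order $d$. The state gets there with probability about $e^{-d^2}$ and then incurs cost about $e^{nd}$. Thus $d\gtrsim n$, and the preceding date faces the power $nd\gtrsim n^2$. A proof must also exclude tiny leading coefficients, cancellations and a few deliberately inaccurate dates. We do so by following the images of intervals and replacing the degree by an effective degree.

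Section 3 defines the model, Section 4 constructs policies, and Section 5 proves (1.1) and a lower bound for kernel and residual storage. Technical Appendices A and B contain the supporting proofs.

## 2 Related work and positioning

**Stored backward corrections.** The recursion of Huh (2026, Theorem 5.3) takes the storage error as an input and allows its constants to depend on the horizon. That paper also observes that weighted accuracy does not ensure an inactive cap. Our results are consistent with these statements. They bound what any targets, loss or regularization can achieve with uncapped storage.

**Explosion of polynomial recursions.** The closest earlier lower bounds concern Euler schemes with superlinear coefficients. Their moments diverge in infinite time (Mattingly et al., 2002) and as the step size vanishes (Hutzenthaler et al., 2011). Lemma B.3 uses the idea of the latter paper, that growth along a rare event can outweigh its small probability. Polynomial solutions of economic models show similar explosions (Kim et al., 2008; Den Haan and de Wind, 2009). Known remedies include pruning (Kim et al., 2008), taming (Hutzenthaler et al., 2012) and transforming the polynomial (Blasques and Nientker, 2020). Those works study prescribed recursions. Here every coefficient may depend on the date, horizon and degree, and may be chosen to prevent explosion.

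**Convergence of polynomial controllers.** Kunisch et al. (2022) prove convergence of learned polynomial feedback for deterministic trajectories in a bounded domain. Corbin and Kramer (2026) report divergence of Taylor controllers from distant states. Lamperski et al. (2016) extract time-varying polynomial policies from stochastic moment relaxations. A rate $O(1/\log\log d)$ also appears in Korda et al. (2017), as an upper bound for a sum-of-squares relaxation of the value function. Schlosser et al. (2024) obtain polynomial rates for such relaxations. Our rate concerns the executed policy and is sharp, including its constant. We know of no earlier degree–horizon law for optimized polynomial feedback.

## 3 A scalar Gaussian belief model

### 3.1 Dynamics and cost

Fix $a,b>0$ and independent standard Gaussians $\xi_0,\xi_1,\ldots$. With $y_{-1}=0$, let

$$
x_t=y_{t-1}+\xi_t,\qquad y_t=x_t+u_t,\qquad u_t=\pi_t(x_t),
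$$

$$
J_T(\pi)=\mathbb E\sum_{t=0}^{T-1}\Big[\tfrac12u_t^2+g(y_t)\Big],\qquad g(y)=\tfrac a2y^2+\tfrac b4y^4 .
\tag{3.1}
$$

The closed-loop map is $F_t(x)=x+\pi_t(x)$, so $y_t=F_t(x_t)$.

This model describes a Kalman belief mean. Take a latent walk $X_{t+1}=X_t+u_t+\mathcal N(0,1)$, observed in independent Gaussian noise of variance 2, with prior $\mathcal N(0,2)$ and an initial measurement. The posterior variance is always 1, and the posterior mean evolves as $x_t$. The penalty $a_0X_{t+1}^2/2+bX_{t+1}^4/4$ has conditional expectation $g(y_t)$ plus a constant, with $a=a_0+6b$.

Write $\mathcal P_D$ for the real polynomials of degree at most $D$, and $J_T^\star$ for the unrestricted optimal cost. Define

$$
\mathcal R_T(\pi)=J_T(\pi)-J_T^\star,\qquad
\mathcal R_{T,D}=\inf_{\pi_0,\ldots,\pi_{T-1}\in\mathcal P_D}\mathcal R_T(\pi).
$$

Throughout, $\theta=1/(1+a)$, $C_0=2/(1-\theta)$ and $L=\log_2\log D$. The norm $\|\cdot\|_q$ is the $L^q$ norm of a random variable. Constants may depend on $a,b$ and on parameters declared fixed, but never on $T$, $D$ or the policy.

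### 3.2 Optimal feedback and excess cost

Let $\mathcal W$ be the set of $C^2$ functions with $0\le W''\le1$. For $W\in\mathcal W$, let $f_W(x)$ be the minimizer and $V_W(x)$ the minimum of

$$
y\mapsto \tfrac12(y-x)^2+g(y)+W(y).
\tag{3.2}
$$

The Bellman operator is $\mathcal BW(y)=\mathbb E V_W(y+\xi_0)$. Put $W_n=\mathcal B^n0$ and $f_n=f_{W_n}$. Then $J_T^\star=W_T(0)$, and the optimal closed-loop map at date $t$ is $f_{T-1-t}$.

**Lemma 3.1 (Contraction).** *For $W\in\mathcal W$, the map $f_W$ is $\theta$-Lipschitz and $\mathcal BW\in\mathcal W$. If $W$ is even, then $\mathcal BW$ is even and $f_W$ is odd. For $W,\widetilde W\in\mathcal W$ and $n\ge0$,*

$$
\|(\mathcal B^{n+1}W-\mathcal B^{n+1}\widetilde W)'\|_\infty
\le\|f_{\mathcal B^nW}-f_{\mathcal B^n\widetilde W}\|_\infty
\le\theta^n\big(|W'(0)-\widetilde W'(0)|+(3b)^{-1/2}\big).
\tag{3.3}
$$

*The maps $f_n$ converge uniformly to a map $f_\infty$ that is unbounded, is $o(|x|)$ at infinity, and vanishes only at zero.*

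The lemmas of this section are proved in Appendix A.

For a policy of finite cost, the performance-difference identity (Kakade and Langford, 2002) is the telescoping sum

$$
\mathcal R_T(\pi)=\sum_{t<T}\Delta_t,\qquad
\Delta_t=\mathbb E\big[\tfrac12u_t^2+g(y_t)+W_{T-1-t}(y_t)-W_{T-t}(y_{t-1})\big].
\tag{3.4}
$$

Let $f=f_{T-1-t}(x_t)$ and $e_t=y_t-f$. Expand (3.2) about its minimizer $f$. The quartic term has remainder $\frac b4e_t^2(6f^2+4fe_t+e_t^2)\ge\frac b{12}e_t^4$, and the other terms have total curvature between $1+a$ and $2+a$. Since $|f|\le\theta|x_t|$,

$$
\tfrac12\mathbb Ee_t^2+\tfrac b{12}\mathbb Ee_t^4\le\Delta_t\le C\|e_t\|_4^2\big(1+\|x_t\|_4^2+\|e_t\|_4^2\big).
\tag{3.5}
$$

For $q\ge2$, the bound $\|\xi_t\|_q\le\sqrt q$ gives

$$
\|y_t\|_q\le\theta\big(\|y_{t-1}\|_q+\sqrt q\big)+\|e_t\|_q .
\tag{3.6}
$$

Equations (3.4)–(3.6) also hold with an even terminal cost $W(y_{T-1})$, $W\in\mathcal W$, after replacing $W_n$ by $\mathcal B^nW$.

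Finally, conditioning on $|y_{t-1}|\le2B$ shows that

$$
\|y_{t-1}\|_4\le B\quad\Longrightarrow\quad x_t\text{ has density at least }c_Be^{-x^2},
\tag{3.7}
$$

where $c_B=e^{-4B^2}/(2\sqrt{2\pi})$.

### 3.3 The price of a reset

A *reset* is the deadbeat action $u_t=-x_t$, which makes $y_t=0$. Let $U^s(y)=\frac12(y-s)^2+\frac12$ be the expected effort of moving from $y+\xi_0$ to $s$. Then

$$
\kappa_{k,n}=\mathcal B^kU^0(0)+W_n(0)-W_{n+k+1}(0)
\tag{3.8}
$$

is the least excess cost when $k$ free decisions precede a reset and $n$ follow it.

**Lemma 3.2 (Reset price).** *As $\min(k,n)\to\infty$, $\kappa_{k,n}$ converges to a constant $\kappa=\kappa(a,b)\in(0,\infty)$.*

Call a map $F$ *$A$-flat* if $|F(x)-F(0)|\le1/A$ for $|x|\le A$. Such an approximate reset costs almost as much as an exact one.

**Lemma 3.3 (Approximate resets).** *Fix $B\ge1$ and $\varepsilon\in(0,1)$. The following holds for all sufficiently large $w$ and $A$. If $w\le t\le T-1-w$, if $\|y_j\|_4\le B$ for $t-w-1\le j\le t$, and if $F_t$ is $A$-flat, then $\sum_{j=t-w}^t\Delta_j\ge(1-\varepsilon)\kappa$.*

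## 4 Polynomial policy construction

We use two classical facts (Rivlin, 1969). By Jackson's theorem, a 1-Lipschitz function on $[-R,R]$ is uniformly within $6R/d$ of a member of $\mathcal P_d$. By Chebyshev's growth bound, every $p\in\mathcal P_d$ satisfies $|p(x)|\le(2|x|/R)^d\max_{[-R,R]}|p|$ for $|x|\ge R$.

### 4.1 Backward allocation of degrees

**Proposition 4.1 (One uncapped block).** *Consider $k\ge1$ decisions with an even terminal cost in $\mathcal W$. For every integer $M\ge(36C_0)^2$, some polynomial policy of degree at most $(4M)^{2^{k-1}}$ has excess cost at most $Ck/M$.*

*Proof.* Starting from $q_{k-1}=4$, define backward

$$
d_t=Mq_t,\qquad q_{t-1}=q_td_t,\qquad R_t=4C_0\sqrt{q_td_t}=4C_0d_t/\sqrt M .
$$

Then $d_{t-1}=d_t^2$, so $d_0=(4M)^{2^{k-1}}$. Let $f$ be the optimal closed-loop map at date $t$, and let $F_t\in\mathcal P_{d_t}$ be its Jackson approximation on $[-R_t,R_t]$. On that interval $|F_t|\le2R_t$. Chebyshev's bound and $|f(x)|\le|x|$ give, on the whole line,

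$$
|F_t(x)-f(x)|\le 24C_0/\sqrt M+3R_t(2|x|/R_t)^{d_t}.
$$

We show by forward induction that $\|e_t\|_{q_t}\le36C_0/\sqrt M\le1$. For $j<t$ we have $q_j\ge q_td_t$. The induction hypothesis and (3.6) therefore give $\|x_t\|_{q_td_t}\le C_0\sqrt{q_td_t}=R_t/4$, which also holds at $t=0$. Hence

$$
\|e_t\|_{q_t}\le24C_0/\sqrt M+3R_t2^{-d_t}\le36C_0/\sqrt M .
$$

Every $q_t$ is at least 4, so (3.6) also gives $\|x_t\|_4\le2C_0$. Now sum (3.5). ∎

### 4.2 Storage with a cap

Let $\mathcal C_r$ be the projection onto $[-r,r]$. The deployment rule of Huh (2026, equation (4.11)) is $\bar\pi_t=\pi_t^0+\mathcal C_r(p_t-\pi_t^0)$, where $\pi^0$ is the baseline and $p_t$ is the fitted map.

**Proposition 4.2 (Capped storage).** *Suppose a measurable baseline satisfies $|\pi_t^0-\pi_t^\star|\le r$ at all states and dates, where $\pi^\star$ is optimal. For every $T$ and $D\ge2$, there are $p_t\in\mathcal P_D$ with $\mathcal R_T(\bar\pi)\le C_rTD^{-2}\log D$.*

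*Proof.* The rule projects onto an interval containing the optimal action. Thus $|e_t|\le\min\{2r,|p_t(x_t)-\pi_t^\star(x_t)|\}$. By (3.6), $\|x_t\|_q\le C_r\sqrt q$ for all $q\ge2$, whatever the $p_t$.

Take $q=4\log D$ and $R=eC_r\sqrt q$, so that $\mathbb P(|x_t|>R)\le D^{-4}$. Choose $p_t$ so that $x+p_t(x)$ is the Jackson approximation of $f_{T-1-t}$ on $[-R,R]$. Then $\mathbb Ee_t^4\le(6R/D)^4+(2r/D)^4$, and (3.5) gives the claim. ∎

## 5 Guarantees and lower bounds

### 5.1 How long accurate polynomials can be composed

A *window* is a set of consecutive dates. It is *$B$-tame* if $\|y_t\|_4\le B$ at each of its dates and at the date preceding it.

For an integer $m\ge1$, let $\mathcal E_m$ be the set of real entire functions $\sum c_jx^j$ with $|c_j|\le j^{-4j}$ for all $j>m$. It contains $\mathcal P_m$. Suppose $F_t=p_t+\beta_t$ with $p_t$ a polynomial. Given $m$, $S$ and $\eta$, call date $t$ *good* if

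$$
\inf_{h\in\mathcal E_m}\|p_t-h\|_{L^2[-S,S]}\ge\eta .
\tag{5.1}
$$

**Proposition 5.1 (Composition barrier).** *For every $\varepsilon\in(0,1)$ there is an integer $m$ with the following property. Fix $A,B,S\ge1$, $\eta>0$, $K\ge0$ and an integer $N\ge0$, and let $D$ be sufficiently large. Consider a $B$-tame window on which $F_t=p_t+\beta_t$, with $p_t\in\mathcal P_D$ and each $\beta_t$ $K$-Lipschitz. Suppose that either*

*(a) every date is good; or*

*(b) all $\beta_t$ vanish, at most $N$ dates are not good, and no $p_t$ is $A$-flat.*

*Then the window has at most $(1+\varepsilon)L$ dates.*

Call a nonempty family $\mathcal K$ *admissible* if its members vanish at zero and share a Lipschitz constant, it is closed under pointwise limits, and $f_\infty-\beta$ is nonaffine for every $\beta\in\mathcal K$. By Lemma 3.1, the last condition is automatic when the members are bounded. In particular $\{0\}$ is admissible.

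**Lemma 5.2 (Accurate dates are good).** *Fix an admissible $\mathcal K$, an integer $m\ge1$ and $B\ge1$. There are $S\ge1$, $\eta,\delta>0$ and $w$ such that a date $t\le T-1-w$ is good whenever $\beta_t\in\mathcal K$, $\|y_{t-1}\|_4\le B$ and $\Delta_t\le\delta$.*

Appendix B proves both statements.

### 5.2 The sharp degree–horizon law

**Theorem 5.3 (Uncapped polynomial storage).** *In model (3.1), for every $\varepsilon\in(0,1)$ there is $D_0=D_0(a,b,\varepsilon)$ such that (1.1) holds for all $D\ge D_0$ and all $T\ge1$.*

*Proof.* *Upper bound.* Put $k=\lceil L/(1+\varepsilon)\rceil$ and $j=\lfloor T/k\rfloor$, so $j\le\lfloor(1+\varepsilon)T/L\rfloor$. Divide the horizon into $j+1$ blocks whose lengths differ by at most one. Each length is at most $k$, and at least $\lfloor k/2\rfloor$ if $j\ge1$.

End each of the first $j$ blocks with a reset. If all other decisions are optimal subject to these resets, the excess cost telescopes into $j$ terms of the form (3.8). Both indices of each term are at least $\lfloor k/2\rfloor-1$. By Lemma 3.2 their sum is $j(\kappa+o(1))$, uniformly in $T$.

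Replace the free decisions in each block by those of Proposition 4.1, with $M=k^2$ and terminal cost $U^0$ or $0$. This adds at most $C/k$ per block. The degrees are at most $D$, because $k-1+\log_2\log(4k^2)\le L$ for large $D$. The upper bound follows.

*Tame windows.* For the lower bound, put $k=\lfloor(1+\varepsilon)L\rfloor+1$ and $j=\lfloor T/k\rfloor$. For large $D$ we have $j\ge\lfloor(1-\varepsilon)T/L\rfloor$. Take $j$ disjoint windows of length $k$, and any policy with $\pi_t\in\mathcal P_D$. We may assume $j\ge1$ and $\mathcal R_T(\pi)\le j\kappa$.

By (3.6), $\|y_t\|_4\le C_0+\sum_{i\le t}\theta^{t-i}\|e_i\|_4$. Young's convolution inequality and (3.5) give

$$
\sum_t\big(\|y_t\|_4-C_0\big)_+^4\le\frac{12\,j\kappa}{b(1-\theta)^4}.
$$

A date with $\|y_t\|_4>B$ affects at most two windows. We can therefore choose $B=B(a,b,\varepsilon)$ so that at least $(1-\varepsilon/2)j$ windows are $B$-tame.

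*Cost of a tame window.* Choose $m$ from Proposition 5.1 with tolerance $\varepsilon/2$. Choose $S,\eta,\delta,w$ from Lemma 5.2 with $\mathcal K=\{0\}$. Increase $w$ and choose $A$ so that Lemma 3.3 holds with tolerance $\varepsilon/2$. None of these choices depends on $D$.

Suppose a tame window has $\sum\Delta_t<(1-\varepsilon/2)\kappa$, and delete its first and last $w$ dates. By Lemma 3.3, no remaining map is $A$-flat. By Lemma 5.2, at most $N=\lceil\kappa/\delta\rceil$ remaining dates are not good. Proposition 5.1(b) gives $k-2w\le(1+\varepsilon/2)L$, which is false for large $D$.

Summing over the tame windows gives $\mathcal R_T(\pi)\ge(1-\varepsilon/2)^2j\kappa\ge(1-\varepsilon)j\kappa$. ∎

**Corollary 5.4 (Rate, staircase and least degree).** *In model (3.1):*

*(i) Both $\liminf_{T\to\infty}\mathcal R_{T,D}/T$ and $\limsup_{T\to\infty}\mathcal R_{T,D}/T$ equal $(\kappa+o(1))/\log_2\log D$ as $D\to\infty$.*

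*(ii) If $D\to\infty$ and $T/\log_2\log D\to\tau\in(0,\infty)\setminus\mathbb Z$, then $\mathcal R_{T,D}\to\kappa\lfloor\tau\rfloor$.*

*(iii) Fix an integer $j\ge0$ and a budget $\Delta\in(j\kappa,(j+1)\kappa)$. As $T\to\infty$, the least degree with $\mathcal R_{T,D}\le\Delta$ is*

$$
\exp\!\big(2^{(1+o(1))T/(j+1)}\big).
$$

*Proof.* Parts (i) and (ii) follow from (1.1), since $\varepsilon$ is arbitrary. For (iii), apply (ii) with $\tau$ just below and just above $j+1$, and use that $\mathcal R_{T,D}$ is nonincreasing in $D$. ∎

### 5.3 Kernel and residual storage

**Theorem 5.5 (Additional Lipschitz terms).** *In model (3.1), fix an admissible family $\mathcal K$ and $\varepsilon\in(0,1)$. There are $c>0$ and $D_0$ such that, for $D\ge D_0$ and every $T$, all policies with $\pi_t\in\mathcal P_D+\mathcal K$ satisfy*

$$
\mathcal R_T(\pi)\ge c\,\lfloor(1-\varepsilon)T/L\rfloor .
$$

*Proof.* Use the windows and the constants $B,m$ from the lower-bound proof of Theorem 5.3. The count of tame windows did not use the form of the policy. Thus either $\mathcal R_T(\pi)>j\kappa$, or at least $j/2$ windows are tame.

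Take $S,\eta,\delta,w$ from Lemma 5.2 for $\mathcal K$. If a tame window had total excess at most $\delta$, its first $k-w$ dates would all be good. This contradicts Proposition 5.1(a) for large $D$. Hence $c=\min\{\kappa,\delta/2\}$ works. ∎

The theorem covers a polynomial plus a fixed Gaussian-kernel dictionary with bounded coefficients. It also covers a polynomial residual added to a tanh network of fixed size with bounded weights. In both cases, constant terms are absorbed into the polynomial.

The baseline may even be close to optimal everywhere. For fixed $\alpha>0$, let $\pi^0(x)=f_\infty(x)-x+\alpha\sin x$. The family $\{\pi^0\}$ is admissible, so uncapped polynomial residuals leave long-run excess $\Omega(1/\log\log D)$ per decision. By (3.3), the same baseline satisfies Proposition 4.2 with $r=\alpha+(3b)^{-1/2}$. Capped direct storage then attains $O(D^{-2}\log D)$.

### 5.4 Consequences for backward refinement

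The lower bounds hold for every choice of coefficients. They therefore apply to BG with exact derivatives and acceptance, to repeated sweeps, and to distillation from an exact teacher.

Suppose one wants the value accuracy $O(\alpha^4)$ to hold per decision, uniformly in the horizon, as $\alpha\to0$. In model (3.1), uncapped direct polynomial storage then requires $D\ge\exp\exp(c\alpha^{-4})$. Under the baseline assumption of Proposition 4.2, capped policies of degree $O(\alpha^{-2}\sqrt{\log(1/\alpha)})$ achieve it.

Improvement over the baseline can also become impossible. For fixed $\varepsilon>0$, large $D$ and $T\ge(1+\varepsilon)L$, every policy with $\pi_t\in\mathcal P_D$ costs more than any baseline whose total excess is below $\kappa/2$.

## 6 Discussion and conclusion

In the scalar quartic model, uncapped polynomials of degree $D$ can follow the optimal feedback for $(1+o(1))\log_2\log D$ dates. Beyond that, periodic resets are asymptotically optimal. A cap around a suitable baseline replaces this doubly logarithmic convergence by an algebraic rate. An efficient horizon-uniform theory for direct polynomial storage must therefore account for an active cap or another device that controls the tails.

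**Scope.** The results concern expected cost, Gaussian noise, one state, unrestricted actions and memoryless policies. Controllers with internal memory, such as pruned recursions, are not covered. The family $\mathcal K$ is fixed as $D$ grows, and we give no numerical value for $D_0$. The upper bounds are existence results, and we do not claim that BG regression finds those coefficients. The obstruction comes from excursions that a finite test panel is unlikely to contain. It does not question the measured performance of the capped controllers in Huh (2026).

---

# Technical Appendix

## A Proofs for the control model

### A.1 Proof of Lemma 3.1

The minimizer $f=f_W(x)$ solves

$$
(1+a)f+bf^3+W'(f)=x,
\tag{A.1}
$$

so $0<f_W'\le\theta$. The envelope theorem gives $(\mathcal BW)'(y)=y-\mathbb Ef_W(y+\xi_0)$. This proves $\mathcal BW\in\mathcal W$ and the first inequality in (3.3). The parity statements follow by symmetry.

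Let $\tilde f=f_{\widetilde W}(x)$ and subtract the two versions of (A.1). Monotonicity of $W'$ and $f^2+f\tilde f+\tilde f^2\ge\frac34\tilde f^2$ give

$$
|f-\tilde f|\le\frac{|W'(\tilde f)-\widetilde W'(\tilde f)|}{1+a+\frac34b\tilde f^2}.
$$

The numerator is at most $|W'(0)-\widetilde W'(0)|+|\tilde f|$, and $|v|/(1+\frac34bv^2)\le(3b)^{-1/2}$ for all $v$. This proves (3.3) for $n=0$. The same display is at most $\theta\|W'-\widetilde W'\|_\infty$, which gives the induction step.

Taking $W=0$ and $\widetilde W=W_j$ shows that $(f_n)$ is uniformly Cauchy. For even $W$, (A.1) implies $b|f|^3\le|x|\le(2+a)|f|+b|f|^3$. These inequalities pass to $f_\infty$ and give its stated properties. ∎

### A.2 Proof of Lemma 3.2

For even $W\in\mathcal W$, put $\lambda(W)=\mathcal BW(0)-W(0)$. This is the expected minimum of $\frac12(y-\xi_0)^2+g(y)+W(y)-W(0)$, whose minimizer satisfies $|y|\le|\xi_0|$. Hence

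$$
|\lambda(W)-\lambda(\widetilde W)|\le\|W'-\widetilde W'\|_\infty
$$

for even $W,\widetilde W\in\mathcal W$. By (3.3), $\lambda(W_n)$ and $\lambda(\mathcal B^nU^0)$ converge geometrically to a common limit $\lambda$. Therefore both $W_n(0)-n\lambda$ and $\mathcal B^kU^0(0)-k\lambda$ converge, and

$$
\kappa_{k,n}\to\kappa=\lim_{k\to\infty}\big[\mathcal B^kU^0(0)-(k+1)\lambda\big].
$$

The policy attaining $\kappa_{k,n}$ uses odd $\theta$-Lipschitz closed-loop maps before its reset, so $\|y_{k-1}\|_4\le C_0$. By (3.5) and (3.7),

$$
\kappa_{k,n}\ge\Delta_k\ge\tfrac12\mathbb Ef_n(x_k)^2\ge c\int_{-1}^1f_n^2 .
$$

The right side has a positive limit by Lemma 3.1. ∎

### A.3 Proof of Lemma 3.3

Put $s=F_t(0)$ and $n=T-1-t$. Since $\|x_t\|_4\le B+2$, the event $|x_t|\le A$ has probability at least $1/2$ for large $A$. On that event $|y_t-s|\le1/A$, so $\mathbb E|y_t|\le B$ forces $|s|\le2B+1$. The triangle and Hölder inequalities give

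$$
\|u_t\|_2\ge\|x_t-s\|_2-\|x_t-s\|_4\,\mathbb P(|x_t|>A)^{1/4}-1/A\ge\|x_t-s\|_2-C/A .
$$

Thus $\frac12\mathbb Eu_t^2\ge\mathbb EU^s(y_{t-1})-C/A$.

Sum (3.4) over $t-w,\ldots,t$. At date $t$ use $g(y_t)+W_n(y_t)\ge W_n(0)$. At each preceding date use the Bellman inequality $\mathbb E[\frac12u_j^2+g(y_j)+W(y_j)]\ge\mathbb E\,\mathcal BW(y_{j-1})$. The result is

$$
\sum_{j=t-w}^t\Delta_j\ge W_n(0)+\mathbb E\big[(\mathcal B^wU^s-W_{n+w+1})(y_{t-w-1})\big]-C/A .
$$

By (3.3), the function inside the expectation has Lipschitz constant at most $C\theta^w$. Replacing its argument by zero therefore loses at most $CB\theta^w$.

The function $(y,s)\mapsto\mathcal B^wU^s(y)$ is jointly convex, because partial minimization and expectation preserve convexity. It is also invariant under $(y,s)\mapsto(-y,-s)$. Hence $\mathcal B^wU^s(0)\ge\mathcal B^wU^0(0)$, and the sum is at least $\kappa_{w,n}-C(\theta^w+1/A)$. Since $n\ge w$, Lemma 3.2 completes the proof. ∎

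## B The composition barrier

Growth estimates for compositions of entire functions go back to Pólya (1926), and comparison with Taylor sections is a standard device in that theory. We need versions on real intervals that are uniform in the coefficients.

### B.1 Classical inequalities and effective degree

Write $|I|$ for the length of a compact interval. Let $h\in\mathcal P_\nu$ with $\nu\ge1$. We use two inequalities from DeVore and Lorentz (1993, Chapter 4).

- *Markov:* $|h'|\le\nu^2|h(I)|/|I|$ on $I$.
- *Bernstein:* for complex $z$, $|h(z)|\le e^{\nu s}\max_{[-1,1]}|h|$, where $s\ge0$ is defined by $|z-1|+|z+1|=2\cosh s$.

In Bernstein's inequality, $s\le\sqrt{2\operatorname{dist}(z,[-1,1])}$ and $s\le\sinh s\le|z|$. Rescaling gives

$$
|h(z)|\le5\max_I|h|\quad\text{if }\operatorname{dist}(z,I)\le|I|/(2\nu^2),
\tag{B.1}
$$

$$
|h(z)|\le e^{\nu|z|/R}\max_{[-R,R]}|h| .
\tag{B.2}
$$

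The *effective degree* $d(p)$ of $p=\sum c_jx^j$ is the least $d\ge1$ with $p\in\mathcal E_d$. If $d=d(p)\ge2$, then $|c_d|>d^{-4d}$. Adding a constant does not change $d(p)$, and $d(p)\le D$ on $\mathcal P_D$.

Let $p_{\le\nu}$ be the Taylor section of degree $\nu$. Summing a geometric series gives

$$
p\in\mathcal E_\nu,\quad|z|\le\nu^4/2\quad\Longrightarrow\quad|p(z)-p_{\le\nu}(z)|\le1 .
\tag{B.3}
$$

### B.2 Two estimates for a single map

Call an interval *anchored* if it meets $[-1,1]$.

**Lemma B.1 (Expansion).** *Fix $m\ge25$, $A\ge1$ and $K\ge0$. There is $\ell_0$ with the following property. Let $p$ be a polynomial with $d=d(p)$, and let $I$ be anchored with length $\ell\ge\max\{d^{20},\ell_0\}$.*

*(i) If $d>m$ and $\beta$ is $K$-Lipschitz, then $|(p+\beta)(I)|\ge\ell^{d/5}$.*

*(ii) If $p$ is not $A$-flat, then $|p(I)|\ge\ell^{1/5}$.*

*Proof.* We first show that, for any $p\in\mathcal E_d$ and any anchored $I$ of length $\ell\ge\max\{d^4,256\}$,

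$$
|c_j|\,(\sqrt\ell/16)^j\le6\big(|p(I)|+1\big)\qquad(j\ge1).
\tag{B.4}
$$

Subtract a constant so that $\max_I|p|\le|p(I)|$. Let $\nu=\lceil(4\ell)^{1/4}\rceil$, so $d\le\nu\le2\ell^{1/4}$. Estimate (B.3) holds on $|z|\le2\ell$, which contains $I$. Every point of the disc $|z|\le\sqrt\ell/16$ is within $\sqrt\ell/8\le\ell/(2\nu^2)$ of $I$. Applying (B.1) to $p_{\le\nu}$ gives $|p|\le5(|p(I)|+1)+1$ on that disc. Cauchy's estimate proves (B.4).

For (i), take $j=d$. Since $16d^4\le d^5\le\ell^{1/4}$, we obtain

$$
|(p+\beta)(I)|\ge\ell^{d/4}/6-1-K\ell .
$$

Because $d>25$, this is at least $\ell^{d/5}$ once $\ell\ge6(K+2)$.

For (ii), some $j\ge1$ has $|c_j|\ge(2A^2)^{-j}$. Otherwise $|p(x)-p(0)|\le\sum_{j\ge1}(2A)^{-j}\le1/A$ for $|x|\le A$. For large $\ell$, (B.4) then gives $6(|p(I)|+1)\ge\sqrt\ell/(32A^2)$, which suffices. ∎

**Lemma B.2 (Low effective degree forces a short Taylor section).** *Fix $\gamma\in(0,1/4)$, an integer $m\ge44/\gamma$ and $S\ge1$. Suppose a polynomial $p$ satisfies $d(p)\le n^{1-\gamma}$ and*

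$$
|p(x)-p(0)|\le n^{22}e^{x^2/n}\qquad(|x|\le n).
$$

*Then $\max_{[-S,S]}|p-p_{\le m}|\to0$ as $n\to\infty$, uniformly over such $p$.*

*Proof.* Assume $p(0)=0$. Put $\nu=\lfloor n^{1-\gamma}\rfloor$ and $R=\sqrt{n\nu}$. For large $n$ we have $p\in\mathcal E_\nu$ and $R\le n\le\nu^4/2$. The polynomial

$$
h(x)=p_{\le\nu}(x)\,(1-x^2/R^2)^\nu
$$

has degree at most $3\nu$. On $[-R,R]$ its second factor lies between $0$ and $e^{-x^2/n}$, so (B.3) gives $|h|\le n^{22}+1$ there.

Let $\rho=R/\nu\ge n^{\gamma/2}$. On $|z|\le\rho$, (B.2) gives $|h|\le e^3(n^{22}+1)$, while $|1-z^2/R^2|^\nu\ge(1-\nu^{-2})^\nu\ge1/2$. Using (B.3) again, $|p|\le Cn^{22}$ on this disc. By Cauchy's estimate,

$$
\sum_{j>m}|c_j|S^j\le2Cn^{22}(S/\rho)^{m+1}
$$

for large $n$. This tends to zero because $(m+1)\gamma/2>22$. ∎

### B.3 From interval growth to expected cost

Consider a $B$-tame window as in Proposition 5.1, with dates relabelled $1,\ldots,k$ and $D\ge2$. By (3.7) and $\|y_t\|_4\le B$, there are points $z_t\in[-1,1]$ with $|F_t(z_t)|\le C$. Put $z_{k+1}=0$ and

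$$
\sigma_t=z_{t+1}-F_t(z_t),\qquad\phi_t=F_t+\sigma_t .
$$

The shifts $\sigma_t$ are bounded in terms of $B$, and $\phi_t(z_t)=z_{t+1}$.

Given a starting date $t$ and $R\ge1$, define

$$
I_t=[-R,R],\qquad I_{j+1}=\phi_j(I_j),\qquad\ell_j=|I_j| .
\tag{B.5}
$$

Each $I_j$ contains $z_j$ and is therefore anchored.

**Lemma B.3 (Bound on image intervals).** *If $\ell_{j+1}\ge\max\{1,K\ell_j\}$ for $t\le j\le k$, then $\log\ell_{k+1}\le R^2+Ck^2\log D$, with $C$ depending only on $B$.*

*Proof.* We have $|p_j(I_j)|\le\ell_{j+1}+K\ell_j\le2\ell_{j+1}$. By Markov's inequality, $\phi_j$ has Lipschitz constant at most $3D^2\ell_{j+1}/\ell_j$ on $I_j$.

Choose $v_{k+1}\in I_{k+1}$ with $|v_{k+1}|\ge\ell_{k+1}/2$. Going backward, choose $v_j\in I_j$ with $\phi_j(v_j)=v_{j+1}$. Set

$$
H_j=\big\{x\in I_j:\ |x-v_j|\le\tfrac14(3D^2)^{j-k-1}\ell_j\big\}.
$$

Then $\phi_j(H_j)\subset H_{j+1}$, and each $H_j$ is an interval of length at least $\varrho=\frac14(3D^2)^{-k}$.

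By (3.7), $\mathbb P(x_t\in H_t)\ge c\varrho e^{-R^2}$ for some $c=c(B)\in(0,1)$. Suppose $x_j\in H_j$ with $j<k$. Then $H_{j+1}$ contains an interval of length $\varrho$ that contains $\phi_j(x_j)$. Since

$$
x_{j+1}=\phi_j(x_j)+\xi_{j+1}-\sigma_j
$$

and $\sigma_j$ is bounded, the conditional probability of $x_{j+1}\in H_{j+1}$ is at least $c\varrho$, after decreasing $c$. Thus $\mathbb P(x_k\in H_k)\ge e^{-R^2}(c\varrho)^k$.

On this event $|y_k|\ge\ell_{k+1}/4-|\sigma_k|$. Since $\mathbb E|y_k|\le B$,

$$
\ell_{k+1}/4\le|\sigma_k|+Be^{R^2}(c\varrho)^{-k}.
$$

Taking logarithms proves the claim. ∎

### B.4 Proof of Proposition 5.1

*Parameters.* Choose $\gamma\in(0,1/4)$ with

$$
(1+\varepsilon-\gamma)\log_2(2-2\gamma)>1,
\tag{B.6}
$$

and an integer $m\ge\max\{25,\,44/\gamma,\,5\cdot2^{2/\gamma}\}$. Take $N=0$ in case (a) and $K=0$ in case (b).

Suppose the window is too long. Subwindows inherit the hypotheses, so we may assume it has $k=\lfloor(1+\varepsilon)L\rfloor+1$ dates. For large $D$, the term $Ck^2\log D$ in Lemma B.3 is at most $(\log D)^2$.

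Put $d_t=d(p_t)$ and define

$$
\omega_t=\begin{cases}d_t/5,&d_t>m,\\ 1/5,&d_t\le m,\end{cases}
\qquad n_t=\prod_{j=t}^k\omega_j .
$$

Good dates have $d_t>m$. Hence at most $N$ factors equal $1/5$, and all others exceed $m/5\ge5$. By Lemma B.1,

$$
|\phi_t(I)|\ge|I|^{\omega_t}\quad\text{for anchored }I\text{ with }|I|\ge\max\{d_t^{20},\ell_0\}.
\tag{B.7}
$$

*Initial growth.* Let $t_0=\lfloor k-\gamma L-2N\rfloor$. For $t\le t_0$,

$$
n_{t+1}\ge(m/5)^{k-t-2N}\ge(m/5)^{\gamma L}\ge2^{2L}=(\log D)^2 .
\tag{B.8}
$$

In particular, these products tend to infinity uniformly as $D\to\infty$.

*Squaring.* Call $t\le t_0$ *regular* if the dates $t,\ldots,t+N$ are all good. At most $N(N+1)$ dates $t\le t_0$ are irregular. Fix a regular $t$ and write $n=n_{t+1}$.

Every partial product $\omega_{t+1}\cdots\omega_j$ is at least 1, because the first $N$ factors exceed 5 and at most $N$ factors equal $1/5$. Also $d_j\le\max\{m,5^{N+1}n\}$ for $j>t$. For large $D$ it follows that $n^{21}\ge\max\{d_j^{20},\ell_0\}$ for all $j>t$.

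Take $1\le R\le n$ in (B.5), and suppose $\ell_{t+1}\ge n^{21}$. Induction with (B.7) gives

$$
\ell_{j+1}\ge\ell_{t+1}^{\,\omega_{t+1}\cdots\omega_j}\ge n^{21}\qquad(t<j\le k).
$$

The hypothesis of Lemma B.3 holds. This is immediate if $K=0$. Otherwise every date is good, so for large $D$ we have $\ell_{j+1}\ge\ell_j^5\ge K\ell_j$ for $j>t$, and $\ell_{t+1}\ge n^{21}\ge K\ell_t$. That lemma and (B.8) give

$$
n\log\ell_{t+1}\le\log\ell_{k+1}\le R^2+n .
$$

Whether or not $\ell_{t+1}\ge n^{21}$, we conclude that

$$
|F_t([-R,R])|\le n^{21}e^{R^2/n}\qquad(1\le R\le n).
$$

Take $R=\max\{1,|x|\}$ and subtract $\beta_t$. For large $D$ this yields $|p_t(x)-p_t(0)|\le n^{22}e^{x^2/n}$ on $|x|\le n$. If $d_t\le n^{1-\gamma}$, Lemma B.2 would contradict (5.1), since $\mathcal P_m\subset\mathcal E_m$. Thus $d_t>n^{1-\gamma}$, and for large $D$,

$$
\log n_t\ge(2-\gamma)\log n_{t+1}-\log5\ge(2-2\gamma)\log n_{t+1}.
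$$

*Closure.* At an irregular $t\le t_0$, (B.8) gives $\log n_t\ge\log n_{t+1}-\log5\ge\frac12\log n_{t+1}$. Multiplying these bounds over $t\le t_0$, and using $\log n_{t_0+1}\ge1$, we obtain

$$
\log_2\log n_1\ge(1+\varepsilon-\gamma)L\log_2(2-2\gamma)-O(1).
$$

On the other hand $n_1\le D^k$, so $\log_2\log n_1\le L+\log_2k$. By (B.6), the two bounds are incompatible for large $D$. ∎

### B.5 Proof of Lemma 5.2

Every Lipschitz member of $\mathcal E_m$ is affine. Indeed, letting $\ell\to\infty$ in (B.4) gives $c_j=0$ for $j\ge3$, and a Lipschitz quadratic is affine.

We claim there are $S\ge1$ and $\eta>0$ such that

$$
\|f_\infty-\beta-h\|_{L^2[-S,S]}\ge3\eta\qquad(\beta\in\mathcal K,\ h\in\mathcal E_m).
\tag{B.9}
$$

Otherwise choose $\beta_i,h_i$ for which the norm on $[-i,i]$ is below $1/i$. By the Arzelà–Ascoli theorem, along a subsequence $\beta_i\to\beta\in\mathcal K$ locally uniformly. By the coefficient bounds and a diagonal argument, the parts of $h_i$ of degree above $m$ also converge locally uniformly along a further subsequence. The remaining parts then converge in $L^2[-1,1]$, and hence coefficientwise in $\mathcal P_m$. Thus $f_\infty-\beta\in\mathcal E_m$. This function is Lipschitz, so it is affine, contradicting admissibility.

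Choose $w$ so that $\|f_n-f_\infty\|_{L^2[-S,S]}\le\eta$ for $n\ge w$, and put $\delta=\frac12c_Be^{-S^2}\eta^2$. If $\Delta_t\le\delta$, then (3.5) and (3.7) give $\|F_t-f_{T-1-t}\|_{L^2[-S,S]}\le\eta$. Since $p_t=F_t-\beta_t$, (B.9) and the triangle inequality give (5.1). ∎
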